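\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cen}{\operatorname{cen}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}

\title{On the Optimal Last Iterate Convergence\\ of Stochastic First-Order Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With increasing momentum, the last iterate of SGD attains the optimal dimension-free rate on convex Lipschitz functions without knowing the number of iterations $T$. This suggests that asking for a good last iterate costs nothing. In this paper, we show that it has a polynomial cost once $T$ exceeds the dimension $d$, and we determine this cost over \emph{all} randomized algorithms. Under isotropic sub-Gaussian noise of size $\sigma$, and for $d\ln d\lesssim T\le e^{cd}$, the optimal anytime rate of the expected error is, up to logarithms,
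\[
\frac{\sigma}{\sqrt T}+\frac{\sqrt d}{T^2}\ \text{ on Lipschitz functions},\qquad
\frac{\sigma}{\sqrt T}+\frac{1}{T^3}\ \text{ on smooth functions}.
\]
We also settle every H\"older class in between. In particular, on smooth functions the last iterate needs about $\sigma^{-2/5}$ iterations to reach the statistical rate $\sigma/\sqrt T$. The accelerated bound needs $\sigma^{-2/3}$, while an output that need not be queried needs only $d$ times a polylogarithm. The upper bound is attained by a momentum method whose target point is chosen by cutting planes.
\end{abstract}

\section{Introduction}

A stochastic gradient method is usually stopped at a time that was not planned, and its current point is returned. Jain et al.~\cite{JNN} conjectured that this habit has a price. For SGD with predetermined stepsizes it does: the best anytime rate on convex Lipschitz functions is $\sqrt{\ln T/T}$~\cite{KS}. Li, Liu, and Orabona~\cite{LLO} showed that, with polynomial stepsizes, constant momentum also loses a logarithm. They then proved that a method based on Follow-the-Regularized-Leader (FTRL), with increasing momentum and shrinking updates, attains $1/\sqrt T$. So the logarithm belongs to particular algorithms.

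This leaves the question behind the conjecture open: \emph{does a good last iterate have an information-theoretic price?} The lower bounds that make momentum methods optimal come from large noise or from a dimension larger than $T$. When the noise is small and $T$ is larger than $d$, cutting-plane methods are far faster than any known last iterate guarantee. However, they query points with large error and return a different point at the end.

Here, we answer the question. As in SGD with Momentum (SGDM), the iterate $\bx_t$ is the point where the $t$-th stochastic gradient is evaluated. We make no other restriction on the algorithm. Let $q=1$ stand for Lipschitz functions, $q=2$ for smooth ones, and $1<q<2$ for H\"older continuous gradients. We show that the optimal rate is, up to logarithms,
\begin{equation}\label{eq:rate}
\E[f(\bx_T)]-f^\star\approx\frac{\sigma}{\sqrt T}+\frac{d^{1-q/2}}{T^{q+1}}~.
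\end{equation}
The first term is the statistical error. The second one is the price of the last iterate.

The second term has a simple origin. At time $T$, the data begin to reveal slopes of size $\sigma/\sqrt T$. To profit from such a slope, the iterate must travel a distance of order one in the next $O(T)$ steps. Along the way there may be about $d$ steep walls, each met at an angle $1/\sqrt d$ and invisible until it is crossed. Each crossing costs $(T\sqrt d)^{-q}$, and at best these $d$ costs are spread evenly over $T$ iterations. Our first result makes this a lower bound for every algorithm.

Our second result is an algorithm that pays no more. It keeps the primal averaging form of FTRL-based SGDM, with momentum $1-\Theta(1/T)$. It replaces FTRL by the Gaussian centroid of a localization set, and it discards any step that refutes the current centroid. For $T\gtrsim d\ln d$, it improves the $1/T^2$ term of accelerated methods to $\ln T/T^3$, with a constant independent of $d$.

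The paper proceeds as follows. Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:set} fixes the setting. The lower bound is in Section~\ref{sec:lower} and the algorithm is in Section~\ref{sec:alg}. Section~\ref{sec:conc} lists what remains open.

\section{Related Work}\label{sec:rel}

\textbf{Last Iterate Convergence of SGDM} Primal averaging is due to Nesterov and Shikhman~\cite{NS}, and Cutkosky~\cite{Cut} extended it to arbitrary online learners. Li et al.~\cite{LLO} use it to obtain $O(1/\sqrt T)$ without projections or knowledge of $T$, and $O(\ln T/T+\sigma/\sqrt T)$ on smooth functions. AC-SA~\cite{GL}, a stochastic version of Nesterov's method, has the rate $O(1/T^2+\sigma/\sqrt T)$. These results hold in every dimension and do not need isotropic noise. Table~\ref{table} compares them with ours.

\textbf{Lower Bound} The classical oracle lower bounds~\cite{NY} allow any output, so they cannot detect a price for the last iterate. Those designed for the last iterate restrict the algorithm: to SGD~\cite{HLPR,KS}, to constant momentum~\cite{LLO}, or to fixed coefficients~\cite{ZG,VG}. Ours allows arbitrary adaptive and randomized updates. The tension between creeping toward an unknown threshold and overshooting it is familiar from posted-price auctions~\cite{KL}.

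\textbf{Cutting Planes} The closest upper bound is that of Marsden et al.~\cite{MOSZ}. Under isotropic noise, they find an $\epsilon$-optimal point with $\tilde O(d+\sigma^2/\epsilon^2)$ queries, with no guarantee on the queried points. Theorem~\ref{thm:lower} shows that this complexity is impossible for the last iterate.

Our algorithm borrows several ideas. Cutting at a level below the current value comes from level methods~\cite{LNN}, which Lan~\cite{Lan} combined with momentum. The stability of Gaussian centroids was used by Bubeck et al.~\cite{BKLLS} to chase nested convex bodies, and stable centers have recently been used to prove oracle bounds~\cite{MG}. We end each epoch with an accuracy certificate~\cite{NOR}, and our test over time windows is Page's CUSUM rule~\cite{Page}. Repeated iterates and randomized timing appear in anytime methods in~\cite{VG} and~\cite{HZ}, respectively.

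\begin{table}[t]
\caption{Last iterate guarantees for $L=R=1$ and $\sigma\le1$, with logarithms omitted. The burn-in is the time after which the bound is of order $\sigma/\sqrt T$. The last two rows hold for $T\gtrsim d\ln d$ and are optimal by Theorem~\ref{thm:lower}.}
\label{table}
\centering
\begin{tabular}{c|c|c|c|c}
\hline\hline
Algorithm & Functions & Rate & Burn-in & Reference\\ \hline
FTRL-SGDM & Lipschitz & $1/\sqrt T$ & not reached & \cite{LLO}\\
FTRL-SGDM & smooth, Lipschitz & $1/T+\sigma/\sqrt T$ & $\sigma^{-2}$ & \cite{LLO}\\
AC-SA & smooth & $1/T^2+\sigma/\sqrt T$ & $\sigma^{-2/3}$ & \cite{GL}\\ \hline
Centroid-SGDM & Lipschitz & $\sqrt d/T^2+\sigma/\sqrt T$ & $(\sqrt d/\sigma)^{2/3}$ & Theorem~\ref{thm:upper}\\
Centroid-SGDM & smooth & $1/T^3+\sigma/\sqrt T$ & $\sigma^{-2/5}$ & Theorem~\ref{thm:upper}\\ \hline
\end{tabular}
\end{table}

\section{Problem Set-up}\label{sec:set}

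\paragraph{Notation}
Norms are Euclidean, $B$ is the closed unit ball, $[n]=\{1,\dots,n\}$, and $a_+=\max(a,0)$. The letters $c,C$ are positive absolute constants that may change from line to line.

\paragraph{Setting}
We minimize a convex function $f:\R^d\to\R$ that has a minimizer $\bx^\star$ with $\|\bx^\star\|\le R$, and we write $f^\star=f(\bx^\star)$. At time $t$, an algorithm chooses $\bx_t\in\R^d$ as a measurable function of the previous answers and of its own random seed. It receives $\bg(\bx_t,\xi_t)$, where the $\xi_t$ are i.i.d.\ and $\nabla f(\bx):=\E_\xi[\bg(\bx,\xi)]$ is a subgradient at $\bx$. Expectations are over both the noise and the seed. We use two assumptions.
\begin{itemize}
\item \textbf{(H1)} regularity of order $q\in[1,2]$: $f(\by)\le f(\bx)+\langle\bg,\by-\bx\rangle+L\|\by-\bx\|^q$ for all $\bx,\by$ and all $\bg\in\partial f(\bx)$.
\item \textbf{(H2)} isotropic sub-Gaussian noise: $\E_\xi\exp\langle\bv,\bg(\bx,\xi)-\nabla f(\bx)\rangle\le\exp\frac{\sigma^2\|\bv\|^2}{2d}$ for all $\bx,\bv$.
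\end{itemize}
A $G$-Lipschitz function satisfies (H1) with $q=1$ and $L=2G$. A $2L$-smooth function satisfies it with $q=2$. Assumption (H2) implies that the total variance is at most $\sigma^2$, and it holds for $\mathcal N(0,\frac{\sigma^2}{d}I)$. Arbitrary noise of norm at most $\bar\sigma$ satisfies it with $\sigma=\sqrt d\,\bar\sigma$.

Algorithms may know $q,L,R,\sigma$. Replacing $f$ by $f(R\,\cdot)/(LR^q)$ changes $\sigma$ into $\sigma/(LR^{q-1})$, so \emph{all constructions and proofs take $L=R=1$}. Applying (H1) at $\bx^\star$, and then to a step of length $s\ge0$ against the gradient, gives
\begin{equation}\label{eq:self}
f(\bx)-f^\star\le\|\bx-\bx^\star\|^q,\qquad s\|\nabla f(\bx)\|\le f(\bx)-f^\star+s^q~.
\end{equation}

\section{Lower Bound for Any Algorithm}\label{sec:lower}

The hard function is an almost flat floor surrounded by walls at random positions. The noise hides the slope of the floor. There are too many walls to locate them all before the slope is known.

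Split $\bx$ into $n$ blocks $\bx^1,\dots,\bx^n\in\R^k$, where $nk\le d$. Our functions do not depend on the remaining coordinates, which we omit. Let $h\in(0,1)$, and let $\bu_1,\dots,\bu_N\in\R^k$ be unit vectors such that the \emph{caps}
$\{\by:\|\by\|\le1,\ \langle\bu_j,\by\rangle\ge1-h\}$
are pairwise disjoint. Draw $b_{ij}$ uniformly in $[0,1]$ and $J_i$ uniformly in $[N]$, all independently. Set
\[
Q_i=\{\by:\|\by\|\le1,\ \langle\bu_j,\by\rangle\le1-h+hb_{ij}\ \ \forall j\in[N]\},\qquad
P=r\,(Q_1\times\dots\times Q_n),\qquad r=\tfrac1{2\sqrt n}~.
\]
For $0<\kappa\le1/8$, define
\begin{equation}\label{eq:f}
f(\bx)=\tfrac12D(\bx)^q-\kappa\langle\bv,\bx\rangle,\qquad D(\bx)=\dist(\bx,P),\qquad \bv=\tfrac1{\sqrt n}(\bu_{J_1},\dots,\bu_{J_n})~.
\end{equation}
Let $\be$ be $\bx$ minus its projection onto $P$. We take $\nabla f(\bx)=\frac q2\|\be\|^{q-2}\be-\kappa\bv$, where the first term is zero on $P$.

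\begin{claim}\label{clm}
The function in \eqref{eq:f} is convex, satisfies (H1) with $L=1$, and has a minimizer in $B$.
\end{claim}
\begin{proof}
Convexity is clear. For $q=1$, (H1) holds because $D$ is $1$-Lipschitz. For $q>1$, $f$ is differentiable, and the map $\be\mapsto\|\be\|^{q-2}\be$ is $(q-1)$-H\"older with constant $2$. Hence
\[
D(\bx+\by)^q\le\|\be+\by\|^q\le\|\be\|^q+q\|\be\|^{q-2}\langle\be,\by\rangle+2\|\by\|^q~.
\]
Finally, $P\subset\frac12B$, and $f(\bx)-\min_Pf\ge\frac12D^q-\kappa D>0$ whenever $D=D(\bx)\ge\frac12$.
\end{proof}

\begin{theorem}[Lower bound for the last iterate]\label{thm:lower}
Let $q\in[1,2]$, $\sigma>0$, $M\ge1$, and $16\ln(100T)\le d\le T$. Suppose that, with noise $\mathcal N(0,\frac{\sigma^2}dI)$, an algorithm guarantees for every $f$ satisfying (H1)
\[
\E[f(\bx_t)]-f^\star\le\frac{M\sigma R}{\sqrt t}\qquad\text{for all }\ T<t\le\lceil10^6M^2T\rceil~.
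\]
Then
\[
\frac{\sigma R}{\sqrt T}\ \ge\ \frac{c}{M^{2q+2}}\cdot\frac{LR^q\,(d/\ln T)^{1-q/2}}{T^{q+1}}~.
\]
\end{theorem}

The first $T$ queries are free: their error may be arbitrarily large. The theorem shows that the second term of \eqref{eq:rate} is needed at every $T$ in the stated range.

\begin{cor}\label{cor:point}
Let $L=R=1$, and let $M,d,T$ be as above. Let $r_t>0$ be such that $\sqrt t\,r_t$ is nonincreasing. Suppose that for each $\sigma>0$ some algorithm guarantees $\E[f(\bx_t)]-f^\star\le M\sigma/\sqrt t+r_t$ for all $t>T$ under (H1) and (H2). Then $r_T\ge cM^{-2q-2}(d/\ln T)^{1-q/2}/T^{q+1}$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\sigma=\sqrt T\,r_T$ and with $2M$ in place of $M$.
\end{proof}

To prove the theorem, we track how far each cap has been explored. Let $\bar\bx^i$ be the projection of $\bx^i/r$ onto the unit ball. Define the \emph{depth} of a point and the \emph{explored depth} at time $t$ by
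\[
p_{ij}(\bx)=\frac{\langle\bu_j,\bar\bx^i\rangle-1+h}{h}\le1,\qquad
A_{ij}(t)=\min\Big\{b_{ij},\ \max_{s\le t}p_{ij}(\bx_s)_+\Big\},\qquad A_{ij}(0)=0~.
\]
Since the caps are disjoint, in each block $i$ at most one $p_{ij}(\bx)$ is positive. We say that $\bx$ \emph{hits} the wall $(i,j)$ if $p_{ij}(\bx)>b_{ij}$. With expectations now also over the random function, set
\[
e_t=\E[f(\bx_t)-f^\star],\qquad \bar A_t=\frac1n\sum_i\E A_{iJ_i}(t)\le\frac12,\qquad \alpha_t=\E\sum_{i,j}\big(A_{ij}(t)-A_{ij}(t-1)\big)~.
\]
We use two lemmas. The first says that a small error requires exploring the caps $J_i$ up to their walls.

\begin{lemma}\label{lem:need}
For every $t$, \ $e_t+4\kappa^2\ge\frac14\E D(\bx_t)^q+\frac{\kappa h}2\left(\frac12-\bar A_t\right)$.
\end{lemma}
\begin{proof}
The point $(1-h+hb_{iJ_i})\bu_{J_i}$ lies in cap $J_i$, hence in no other cap, hence in $Q_i$. Therefore $f^\star\le-\frac\kappa{2n}\sum_i(1-h+hb_{iJ_i})$.

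Let $D_i=\dist(\bx_t^i,rQ_i)$ and $D=D(\bx_t)$. The block $\bx_t^i$ is within $D_i$ both of $rQ_i$ and of $r\bar\bx_t^i$. So
\[
\langle\bu_{J_i},\bx_t^i\rangle\le r\big(1-h+h\min\{b_{iJ_i},p_{iJ_i}(\bx_t)\}\big)+D_i\le r\big(1-h+hA_{iJ_i}(t)\big)+D_i~.
\]
Summing, and using $\sum_iD_i\le\sqrt n\,D$, we get
\[
f(\bx_t)-f^\star\ge\tfrac12D^q-\kappa D+\frac{\kappa h}{2n}\sum_i\big(b_{iJ_i}-A_{iJ_i}(t)\big)~.
\]
If $D\le4\kappa$, then $\kappa D\le4\kappa^2$. Otherwise $D^{q-1}\ge4\kappa$, so $\kappa D\le D^q/4$. Taking expectations concludes the proof.
\end{proof}

The second says that fast exploration causes a large error.

\begin{lemma}\label{lem:speed}
Let $\varphi(X)=X^{1/(q+1)}+X^{1/q}$. Then $\alpha_t\le\varphi\big(48\,n^{3q/2}h^{-q}\,\E D(\bx_t)^q\big)$.
\end{lemma}
\begin{proof}
An answer depends on the $b_{ij}$ only through the projection of the query onto $P$. If $\bx$ hits no wall in block $i$, the projection of $\bx^i/r$ onto $Q_i$ is $\bar\bx^i$. If it hits $(i,j)$, consider the projection of $\bx^i/r$ onto the unit ball cut by constraint $j$ alone. This constraint is active there, so the point lies in cap $j$ and satisfies all the other constraints. Thus it is the projection onto $Q_i$, and it depends only on $b_{ij}$.

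Now condition on all the randomness other than the $b_{ij}$, on which walls each of the first $t-1$ queries hit, and on the values $b_{ij}$ of those walls. By the above, this determines $\bx_1,\dots,\bx_t$. The only constraints on the walls not yet hit are $b_{ij}\ge A_{ij}(t-1)$. Hence these $b_{ij}$ are conditionally independent and uniform on $[A_{ij}(t-1),1]$.

Let $\pi_{ij}=(p_{ij}(\bx_t)-A_{ij}(t-1))_+$ for these walls, let $\pi_{ij}=0$ for the others, and let $\Pi=\sum_{i,j}\pi_{ij}$. Then $\alpha_t\le\E\Pi$, and at most $n$ of the $\pi_{ij}$ are positive. Put $\delta=\Pi/(2n)$. For each wall with $\pi_{ij}>0$, the event $b_{ij}\le p_{ij}(\bx_t)-\delta$ has conditional probability at least $\pi_{ij}-\delta$. These events are independent and their probabilities sum to at least $\Pi/2$. So one of them occurs with probability at least $1-e^{-\Pi/2}\ge\min(\Pi,1)/3$.

If it occurs in block $i$, then $D(\bx_t)\ge r\dist(\bar\bx_t^i,Q_i)\ge rh\delta$, because projecting onto the unit ball does not increase the distance to $Q_i$. Thus the conditional expectation of $D(\bx_t)^q$ is at least
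\[
\Big(\frac{h\,\Pi}{4n^{3/2}}\Big)^q\,\frac{\min(\Pi,1)}3~.
\]
Finally, $\Pi^q\min(\Pi,1)\le X$ implies $\Pi\le\varphi(X)$. Since $\varphi$ is concave, Jensen's inequality gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
k=\lceil16\ln(100T)\rceil,\quad n=\Big\lfloor\frac dk\Big\rfloor\ge\frac d{2k},\quad h=\frac18,\quad\kappa=\frac\sigma{6\sqrt T},\quad\tau=\lceil10^6M^2T\rceil~.
\]
If $\kappa>1/640$, the conclusion is immediate from $d\le T$. So assume $\kappa\le1/640$.

Take a maximal family of unit vectors $\bu_j\in\R^k$ with pairwise inner products less than $1/2$. The sets $\{\langle\bu_j,\cdot\rangle\ge1/2\}$ cover the sphere, and each has normalized measure at most $e^{-k/8}$ \cite[Lemma 2.2]{Ball}. Hence $N\ge e^{k/8}$. The caps are disjoint, since a common point would give $\|\bu_j+\bu_{j'}\|\ge7/4>\sqrt3$.

\emph{At time $T$, the relevant caps are mostly unexplored.} Let $Z_t$ be $-\kappa\bv$ plus the noise at time $t$. The queries are functions of the seed, of the $b_{ij}$, and of the $Z_t$. Fix $i$, and let $\mathbb Q$ be the law in which block $i$ of $Z_1,\dots,Z_T$ has mean zero, everything else being unchanged. Under $\mathbb Q$, the first $T$ queries are independent of $J_i$, so $\mathbb Q(A_{iJ_i}(T)>0)\le T/N$. The Gaussian likelihood ratio has second moment
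\[
\E_{\mathbb Q}\Big[\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2\Big]=\exp\frac{T\kappa^2d}{n\sigma^2}\le e^{k/18}~.
\]
By Cauchy--Schwarz, $\mathbb P(A_{iJ_i}(T)>0)^2\le Te^{-k/16}\le1/100$. Hence $\bar A_T\le1/10$.

\emph{At time $\tau$, they are explored.} By assumption, $e_\tau\le M\sigma/\sqrt\tau\le\kappa/160$. Also $4\kappa^2\le\kappa/160$. Lemma~\ref{lem:need} gives $\bar A_\tau\ge3/10$, and therefore
\[
\sum_{T<t\le\tau}\alpha_t\ge n(\bar A_\tau-\bar A_T)\ge\frac n5~.
\]

\emph{The exploration in between is slow.} By Lemma~\ref{lem:need} again,
\[
\frac1\tau\sum_{T<t\le\tau}\E D(\bx_t)^q\le4\Big(\frac{2M\sigma}{\sqrt\tau}+4\kappa^2\Big)\le\kappa~.
\]
Lemma~\ref{lem:speed}, the concavity of $\varphi$, and $\varphi(0)=0$ now give $\frac n{5\tau}\le\varphi(X)$ with $X=48\cdot64\,n^{3q/2}\kappa$. If $X\le1$, then $\varphi(X)\le2X^{1/(q+1)}$, so $X\ge(\frac n{10\tau})^{q+1}$. If $X>1$, the same inequality holds because $n\le\tau$. Thus $\kappa\ge c\,n^{1-q/2}/\tau^{q+1}$, which is the stated bound.
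\end{proof}

The same function shows that the first term of \eqref{eq:rate} is needed. Indeed, for $\kappa\le1/640$, Lemma~\ref{lem:need} and $\bar A_T\le1/10$ give $e_T\ge\kappa/60=\sigma/(360\sqrt T)$ for every algorithm.

Theorem~\ref{thm:lower} does not cover algorithms designed for $\sigma=0$, nor horizons beyond $e^{cd}$. The next result, proved in Appendix~\ref{app}, shows that the exponent $q+1$ cannot be improved even with an exact oracle in a fixed dimension.

\begin{theorem}\label{thm:exact}
Let $d\ge4$, and let the oracle return the exact value and an exact subgradient. Suppose that a randomized algorithm guarantees $\E[f(\bx_t)]-f^\star\le r_t$, where $r_t>0$, for all $t\ge t_0$ and all $f$ satisfying (H1). Then $\sum_{t\ge t_0}r_t^{1/(q+1)}=\infty$.
\end{theorem}

\section{Centroid-based SGDM}\label{sec:alg}

The lower bound tells us what an optimal method must do. It must move about $1/T$ per step, leave a wall as soon as it crosses one, and cross walls at unpredictable times. The first requirement is met by the primal averaging step of FTRL-based SGDM~\cite{LLO},
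\[
\by=\frac m{m+1}\bz+\frac1{m+1}\bw,\qquad m\asymp T,
\]
where $\bz$ is the current point and $\bw$ is a target. We keep this step and change the rule for the target.

The method runs in epochs. Within an epoch, let $\by_1,\by_2,\dots$ be the queries and $\bg_1,\bg_2,\dots$ the answers. For a nonempty interval $I$ of steps, define the affine function
\[
S_I(\bu)=\sum_{t\in I}\big(\langle\bg_t,\bu-\by_t\rangle+\epsilon\big)-\theta~.
\]
Here $\epsilon$ is the accuracy of the epoch and $\theta$ is an allowance for the noise. A positive value of $S_I(\bu)$ is evidence that moving toward $\bu$ does not decrease $f$ fast enough. Let $\mu=\mathcal N(0,I/d)$, and let $\cen(K)$ be the mean of $\mu$ conditioned on $K$.

\begin{algorithm}[t]
\caption{Epoch$(\bz,m)$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bz\in2B$ and an integer $m\ge3d\ell$, where $\ell=\ln(100m^3)$
\STATE $\epsilon=m^{-3}+10\sigma\ell/\sqrt m$, \ $\theta=\epsilon m/(3d\ell)$, \ $\bz_1=\bz$, \ $\bw_1=\cen(2B)=0$
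\FOR{$t=1,2,\dots$}
\STATE $\by_t=(m\bz_t+\bw_t)/(m+1)$ if $t\le46m$, and $\by_t=\bw_t$ otherwise
\STATE Query $\by_t$ and receive $\bg_t$
\STATE $K_t=\{\bu\in2B: S_I(\bu)\le0\text{ for all intervals }I\subset[t]\}$
\STATE If $\mu(K_t)<e^{-d\ell}$, leave the loop
\STATE If $\bw_t\in K_t$ (\emph{accepted} step), set $\bz_{t+1}=\by_t$ and $\bw_{t+1}=\bw_t$
\STATE If $\bw_t\notin K_t$ (\emph{rejected} step), set $\bz_{t+1}=\bz_t$ and $\bw_{t+1}=\cen(K_t)$
\ENDFOR
\STATE Choose a distribution $\lambda$ on intervals that maximizes $\min_{\bu\in B}\sum_I\lambda_IS_I(\bu)/|I|$
\STATE \textbf{Return} $\bar\by=\sum_I\frac{\lambda_I}{|I|}\sum_{t\in I}\by_t$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} describes one epoch. We will see that it makes at most $48m$ queries. The rule for $t>46m$ is a safeguard: it lets the epoch recover from a bad input.

\emph{Centroid-based SGDM} chains the epochs as follows. Let $m_0=O(d\ln(2d))$ be the least positive integer with $m_0\ge3d\ln(100m_0^3)$, and let $m_j=2^jm_0$. Every $m_j$ is then a valid input. Epoch $j=0,1,\dots$ has parameter $m_j$ and occupies exactly $96m_j$ iterations. Its input $\bz$ is the output of epoch $j-1$, or $0$ if $j=0$. It draws a delay $U_j$ uniformly from $\{0,\dots,48m_j-1\}$, queries $\bz$ for $U_j$ iterations, runs Algorithm~\ref{alg}, and queries $\bz$ in the remaining iterations. The answers to these extra queries are discarded. The iterates $\bx_1,\bx_2,\dots$ are all the queries, including the rejected ones.

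\subsection{Convergence Rates for Centroid-based SGDM}

\begin{theorem}\label{thm:upper}
Assume (H1) and (H2), with $\sigma\ge0$. There is an absolute constant $C_0$ such that, for all $T\ge C_0d\ln(2d)$, centroid-based SGDM guarantees
\[
\E[f(\bx_T)]-f^\star\le C_0\ln T\left(\frac{\sigma R}{\sqrt T}+\frac{LR^q\,d^{1-q/2}}{T^{q+1}}\right)~.
\]
\end{theorem}

Without noise, the rate is $O(\sqrt d\ln T/T^2)$ on Lipschitz functions and $O(\ln T/T^3)$ on smooth ones. No function values are used.

Together, the two bounds determine when the last iterate can reach the statistical rate. Let $T_{\rm burn}$ be the least $T$ for which some algorithm guarantees $\E[f(\bx_t)]-f^\star\le2C_0\sigma R\ln t/\sqrt t$ for all $t>T$ under (H1) and (H2).

\begin{cor}\label{cor:burn}
Let $\sigma>0$ and $T^\star=\big(LR^{q-1}d^{1-q/2}/\sigma\big)^{2/(2q+1)}$. If $16\ln(100T^\star)\le d\le T^\star$, then
\[
\frac{c\,T^\star}{\ln^3T^\star}\le\max\{T_{\rm burn},d\}\le T^\star+Cd\ln(2d)~.
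\]
\end{cor}
\begin{proof}
For $T\ge T^\star$, the second term in Theorem~\ref{thm:upper} is at most the first. This gives the upper bound. For the lower bound, let $T=\max\{T_{\rm burn},d\}$, and assume $T\le T^\star$, as otherwise there is nothing to prove. Theorem~\ref{thm:lower} applies with $M=C\ln T$ for a large enough $C$. It gives $(T/T^\star)^{q+1/2}\ge c(\ln T)^{-3-3q/2}$, and $3+3q/2\le3(q+1/2)$.
\end{proof}

So the optimal burn-in is about $(G\sqrt d/\sigma)^{2/3}$ on $G$-Lipschitz functions and about $(LR/\sigma)^{2/5}$ on smooth ones. By~\cite{MOSZ}, an output that need not be queried requires only $\tilde O(d)$ queries to reach the statistical rate up to logarithms. The dependence on $1/\sigma$ is polynomial in one case and polylogarithmic in the other.

\subsection{Proofs}

We first recall three known facts about the Gaussian measure.

\begin{lemma}\label{lem:gauss}
Let $K$ be a convex body, and let $H$ be a closed halfspace at distance $a>0$ from $\cen(K)$. Then
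\[
\mu(K\cap H)\le(1-1/e)\mu(K)\qquad\text{and}\qquad\mu(K\cap H)\le e^{-da^2/2}\mu(K)~.
\]
Moreover, $\mu(\bu+\rho B)\ge(\rho/10)^d$ for all $\bu\in B$ and $0<\rho\le1$.
\end{lemma}
\begin{proof}
Under a log-concave distribution, every halfspace containing the mean has probability at least $1/e$ \cite[Lemma 5.12]{LV}. This gives the first inequality.

By the Brascamp--Lieb inequality~\cite{BL}, a Gaussian with covariance $I/d$ and any mean has covariance at most $I/d$ after conditioning on a convex set. Every exponential tilt of $\mu(\cdot\mid K)$ is of this form. So the log-moment generating function of a unit linear functional has second derivative at most $1/d$. Chernoff's bound gives the second inequality.

Finally, the density of $\mu$ on $2B$ is at least $(d/2\pi)^{d/2}e^{-2d}$, and $\bu+\rho B$ contains a cube of side $2\rho/\sqrt d$.
\end{proof}

Now fix an epoch. All its points lie in $2B$. Also $\ell\ge4$ and $\theta\ge\epsilon$. Define the depth of the cut at step $t$ by
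\[
a_t=S_{\{t\}}(\bw_t)_+/\|\bg_t\|\qquad(a_t=0\text{ if }\bg_t=0)~.
\]
Since $S_{\{t\}}(\bw_t)\le\langle\bg_t,\bw_t-\by_t\rangle$, we have $a_t\le4$ and $S_{\{t\}}(\bw_t)\le a_t\|\bg_t\|$. The next lemma is the source of the factor $d^{1-q/2}$.

\begin{lemma}\label{lem:count}
For any input and any answers, Algorithm~\ref{alg} uses at most $3d\ell$ targets and at most $48m$ queries. Moreover, $\sum_ta_t^q\le6\ell\,d^{1-q/2}$.
\end{lemma}
\begin{proof}
Let $t$ be a rejected step, and write $\bw_t=\cen(K)$, where $K$ is $2B$ or the set at the previous rejected step. Then $K_t$ lies in the intersection of $K$ with a halfspace that excludes $\bw_t$. If $a_t>0$, we can take the halfspace $\{S_{\{t\}}\le0\}$, which is at distance $a_t$ from $\bw_t$. By Lemma~\ref{lem:gauss},
\[
\mu(K_t)\le\min\{1-1/e,\ e^{-da_t^2/2}\}\,\mu(K)~.
\]
Before the final step, the measure stays at least $e^{-d\ell}$. Hence at most $2.2d\ell$ rejections precede the final step, and their values $a_t^2$ sum to at most $2\ell$. So there are at most $2.2d\ell+1\le3d\ell$ targets.

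Accepted steps have $a_t=0$. Including the final step, at most $3d\ell$ of the $a_t$ are nonzero, and $\sum_ta_t^2\le2\ell+16\le6\ell$. H\"older's inequality gives $\sum_ta_t^q\le(3d\ell)^{1-q/2}(6\ell)^{q/2}\le6\ell\,d^{1-q/2}$.

After step $46m$, an interval $I$ of accepted steps with target $\bw$ satisfies $\epsilon|I|-\theta=S_I(\bw)\le0$. So each target is used for at most $m/(3d\ell)+1$ further steps. These add up to at most $m+3d\ell\le2m$.
\end{proof}

Let $\bzeta_t=\bg_t-\nabla f(\by_t)$. Call the epoch \emph{good} if, for all its steps $t$ and intervals $I$,
\begin{equation}\label{eq:good}
\|\bzeta_t\|\le\sigma\ell,\qquad
\sum_{t\in I}\langle\bzeta_t,\bx^\star-\by_t\rangle\le\theta+\frac{\epsilon|I|}2,\qquad
\sum_{t\in I}\langle\bzeta_t,\by_t-\bw_t\rangle\le\theta+\frac{\epsilon|I|}2~.
\end{equation}

\begin{lemma}\label{lem:out}
For any input, the epoch is good with probability at least $1-m^{-3}$. If it is good, then $f(\bar\by)-f^\star\le\frac52\epsilon$.
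\end{lemma}
\begin{proof}
If $\sigma=0$, the epoch is good almost surely. Otherwise, by (H2), each coordinate of $\bzeta_t$ exceeds $\sigma\ell/\sqrt d$ in absolute value with probability at most $2e^{-\ell^2/2}\le2e^{-2\ell}$.

Let $\bv_t$ be $\bx^\star-\by_t$ or $\by_t-\bw_t$. It is determined before $\bzeta_t$ is drawn, and $\|\bv_t\|\le4$. Let $\gamma=\epsilon d/(16\sigma^2)$. By (H2), the factors $\exp(\gamma\langle\bzeta_t,\bv_t\rangle-\gamma\epsilon/2)$ have conditional mean at most one, so their products form a nonnegative supermartingale. By Ville's maximal inequality, for a fixed left endpoint of $I$, the corresponding condition in \eqref{eq:good} fails with probability at most
\[
e^{-\gamma\theta}=\exp\Big(-\frac{\epsilon^2m}{48\sigma^2\ell}\Big)\le e^{-2\ell}~.
\]
The total failure probability is at most $48m(2d+2)e^{-2\ell}\le m^{-3}$.

Now assume that the epoch is good. By \eqref{eq:self}, $f-f^\star\le9$ and $\|\nabla f\|\le10$ on $2B$. So, with $\rho=m^{-3}/10$, we have $\rho\|\bg_t\|\le\epsilon$ for all $t$. Suppose that some $\bu\in B$ had $S_I(\bu)\le-\epsilon|I|$ for all $I$. Then the final set $K_t$ would contain $\bu+\rho B$, whose measure is at least $(\rho/10)^d=e^{-d\ell}$. This contradicts the stopping rule.

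Hence $\min_{\bu\in B}\max_IS_I(\bu)/|I|\ge-\epsilon$. By the minimax theorem, the chosen $\lambda$ satisfies
$\sum_I\lambda_IS_I(\bx^\star)/|I|\ge-\epsilon$.
On the other hand, convexity and \eqref{eq:good} give
\[
\frac{S_I(\bx^\star)}{|I|}\le\frac1{|I|}\sum_{t\in I}\big(f^\star-f(\by_t)\big)+\frac32\epsilon~.
\]
Averaging over $\lambda$ and using Jensen's inequality concludes the proof.
\end{proof}

We can now bound the error of every query.

\begin{lemma}\label{lem:query}
If the epoch is good and its input satisfies $f(\bz)-f^\star\le20\epsilon$, then every step satisfies
\[
f(\by_t)-f^\star\le46\epsilon+(2a_t/m)^q~.
\]
\end{lemma}
\begin{proof}
For $t\le46m$, we have $m(\by_t-\bz_t)=\bw_t-\by_t$. By convexity,
\begin{equation}\label{eq:step}
m\big(f(\by_t)-f(\bz_t)\big)\le\langle\nabla f(\by_t),\bw_t-\by_t\rangle=\langle\bg_t,\bw_t-\by_t\rangle+\langle\bzeta_t,\by_t-\bw_t\rangle~.
\end{equation}
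Let $I\subset[46m]$ be an interval of accepted steps. Its steps share a target $\bw$, and $S_I(\bw)\le0$. By \eqref{eq:good}, the right side of \eqref{eq:step} sums over $I$ to at most $2\theta-\epsilon|I|/2$.

Fix a step $t\le46m$, and let $n_t$ be the number of accepted steps before it. They form at most $3d\ell$ intervals, and rejected steps do not move the current point. Since $3d\ell\,\theta=\epsilon m$, we get
\begin{equation}\label{eq:inc}
0\le f(\bz_t)-f^\star\le22\epsilon-\frac{\epsilon\,n_t}{2m}~.
\end{equation}
Thus $n_t\le44m$, and so $t\le n_t+3d\ell\le45m$. In particular, the epoch never reaches step $45m+1$. Hence \eqref{eq:step} and \eqref{eq:inc} hold at all its steps.

Next, $\langle\bg_t,\bw_t-\by_t\rangle\le a_t\|\bg_t\|+\theta-\epsilon$. Together with \eqref{eq:good}, \eqref{eq:step}, and $a_t\le4$, this gives
\[
f(\by_t)-f(\bz_t)\le\frac{a_t}m\|\nabla f(\by_t)\|+\frac{4\sigma\ell+2\theta}m\le\frac{a_t}m\|\nabla f(\by_t)\|+\epsilon~.
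\]
By \eqref{eq:inc}, and by \eqref{eq:self} with $s=2a_t/m$,
\[
f(\by_t)-f^\star\le23\epsilon+\tfrac12\big(f(\by_t)-f^\star\big)+\tfrac12(2a_t/m)^q~.
\]
Rearranging gives the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $C_0$ large enough that $T>96m_0$. Then iteration $T$ belongs to an epoch $j\ge1$, which is not random. Let $m,\ell,\epsilon$ be its parameters, so that $m\le T\le192m$. The accuracy parameter of epoch $j-1$ is at most $8\epsilon$.

By Lemma~\ref{lem:out}, with probability at least $1-9m^{-3}$ both epochs are good. In that case the input of epoch $j$ has error at most $20\epsilon$, and Lemma~\ref{lem:query} applies. In any case, $f(\bx_T)-f^\star\le9$.

The oracle samples are i.i.d.\ and the extra answers are discarded. So the runs of Algorithm~\ref{alg} are independent of the delays. Given these runs, each step of epoch $j$ falls on iteration $T$ with probability at most $1/(48m)$. If none does, $\bx_T$ is the input of the epoch. Using Lemma~\ref{lem:count},
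\[
\E[f(\bx_T)]-f^\star\le46\epsilon+\frac1{48m}\,\E\sum_t\Big(\frac{2a_t}m\Big)^q+\frac{81}{m^3}
\le\frac{460\,\sigma\ell}{\sqrt m}+\frac{\ell\,d^{1-q/2}}{2m^{q+1}}+\frac{127}{m^3}~.
\]
Since $q\le2$ and $\ell=O(\ln T)$, this is the stated bound.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that a good last iterate has an information-theoretic price. Up to logarithms, it is $d^{1-q/2}/T^{q+1}$, and primal averaging with increasing momentum attains it once the target is chosen by cutting planes.

Our results count oracle calls, and we have not analyzed the cost of computing the centroids. The algorithm needs $L$, $R$, and $\sigma$, and we give no rate for its first $O(d\ln d)$ iterations. It remains open to close the logarithmic gaps and to replace (H2) by a bound on the variance alone.

\begin{thebibliography}{99}\small
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, 1997.
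\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{BKLLS} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. In \emph{SODA}, 2020.
\bibitem{Cut} A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.
\bibitem{GL} S.~Ghadimi and G.~Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem{HLPR} N.~Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \emph{COLT}, 2019.
\bibitem{HZ} C.~He and S.~Zhang. Heavy-ball method under randomized schedules. arXiv:2609.09743, 2026.
\bibitem{JNN} P.~Jain, D.~Nagaraj, and P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. In \emph{COLT}, 2019.
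\bibitem{KL} R.~Kleinberg and T.~Leighton. The value of knowing a demand curve. In \emph{FOCS}, 2003.
\bibitem{KS} G.~Kornowski and O.~Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
\bibitem{Lan} G.~Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.}, 149, 2015.
\bibitem{LNN} C.~Lemar\'echal, A.~Nemirovskii, and Y.~Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69, 1995.
\bibitem{LLO} X.~Li, M.~Liu, and F.~Orabona. On the last iterate convergence of momentum methods. In \emph{ALT}, 2022. arXiv:2102.07002.
\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.
\bibitem{MOSZ} A.~Marsden, L.~O'Carroll, A.~Sidford, and C.~Zhang. Isotropic noise in stochastic and quantum convex optimization. In \emph{NeurIPS}, 2025.
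\bibitem{MG} D.~Mart\'inez-Rubio and C.~Guzm\'an. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
\bibitem{NOR} A.~Nemirovski, S.~Onn, and U.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 35, 2010.
\bibitem{NY} A.~Nemirovsky and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{NS} Y.~Nesterov and V.~Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. \emph{J. Optim. Theory Appl.}, 165, 2015.
\bibitem{Page} E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.
\bibitem{VG} P.~Vernimmen and F.~Glineur. Can acceleration in gradient-norm minimization be anytime? arXiv:2609.05710, 2026.
\bibitem{ZG} A.~Zoll and B.~Grimmer. A complete characterization of optimal subgradient methods for Lipschitz convex minimization. arXiv:2607.19240, 2026.
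\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:exact}}\label{app}

It suffices to treat $d=4$, since a function may ignore the other coordinates. We use \eqref{eq:f} with $n=1$ and $k=3$, and we hide the slope with a fourth coordinate $s$ instead of noise. The hiding uses nested intervals, as in the classical one-dimensional lower bound~\cite{NY}. The integers $N$ and $T$ are chosen at the end.

\paragraph{The caps.}
Take $h=1/(2N)$, and let $\cos\beta=1-h$. Two caps are disjoint if their centers form an angle larger than $2\beta$. On the sphere in $\R^3$, each center thus excludes a fraction $\sin^2\beta\le2h=1/N$ of the area. So $N$ centers can be chosen greedily.

\paragraph{The function.}
Let $\rho=1/(160T)$, and draw $\omega_1,\dots,\omega_T$ independently and uniformly from $[10T]$. With $c_0=0$ and $o_1=0$, define for $l\in[T]$
\[
c_l=c_{l-1}+4\rho^l\omega_l,\qquad o_{l+1}=o_l+\tfrac12(\rho/4)^l,\qquad\phi_l(s)=o_l+4^{-l}|s-c_l|,
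\]
and let $\phi=\max_l\phi_l$. Since $|c_{l+1}-c_l|\le\rho^l/4$, we have $|c_T-c_l|\le\rho^l/2$. Hence $|c_T|\le1/2$ and $\phi(c_T)=o_T$. Moreover, for $l<T$,
\begin{equation}\label{eq:nest}
|s-c_l|\ge\rho^l\quad\Longrightarrow\quad|s-c_{l+1}|\ge\rho^{l+1}\ \text{ and }\ \phi_{l+1}(s)\le o_l+\tfrac{13}{16}4^{-l}|s-c_l|\le\phi_l(s)~.
\end{equation}
Let $\kappa_0=(\rho/4)^T/4$, and set
\[
\psi_0(\bx,s)=\max\big\{\phi(s)+(\|\bx\|-1)_+,\ \ o_T+\kappa_0(2-\langle\bv,\bx\rangle)\big\}~.
\]
The first term is the larger one when $|s-c_T|\ge\rho^T$, because then $\phi(s)\ge o_T+4\kappa_0$. The second is the larger one within distance $\kappa_0/4$ of $B\times\{c_T\}$.

Convolve $\psi_0$ with a smooth symmetric probability density supported in the ball of radius $\kappa_0/4$, multiply by $\eta>0$, and call the result $\psi$. The function $\psi_0$ is $2$-Lipschitz. So, for all $\eta$ below a threshold depending only on $T$, the function $\psi$ is $\frac12$-Lipschitz and $2$-smooth. It then satisfies (H1) with $L=1$. Let $\kappa=\eta\kappa_0$ and
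\[
F(\bx,s)=\tfrac12D(\bx)^q+\psi(\bx,s)~.
\]
The convolution preserves affine functions. Hence $F(\bx,s)\ge f(\bx)+\eta o_T+2\kappa$, with equality on $B\times\{c_T\}$. By Claim~\ref{clm}, $F(\bx,s)-F^\star\ge f(\bx)-f^\star$, and $F$ is admissible with $L=R=2$.

Rescale the given algorithm to these constants and run it on $F$. Its queries $(\bx_t,s_t)$ satisfy $e_t\le8r_t$ for $t\ge t_0$. Lemmas~\ref{lem:need} and~\ref{lem:speed} still apply, since the answers depend on the walls only through the projection onto $P$.

\paragraph{The slope is hidden for $T$ steps.}
Call query $t\le T$ \emph{lucky} if $|s_t-c_t|<2\rho^t$. If it is not lucky, then \eqref{eq:nest} shows that $\psi_0=\max_{l\le t}\phi_l(s)+(\|\bx\|-1)_+$ within distance $\kappa_0/4$ of it. So its answer depends neither on $J_1$ nor on $\omega_{t+1},\dots,\omega_T$.

A given $s_t$ is lucky for at most one value of $\omega_t$. Therefore query $t$ is the first lucky one with probability at most $1/(10T)$. The event that no query is lucky has probability at least $9/10$. Neither this event nor the first $T$ queries on it depend on $J_1$. Averaging over $J_1$, we get for every $\tau>T$
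\begin{equation}\label{eq:app}
\bar A_\tau\le\frac1{10}+\frac1N\sum_{t\le T}\alpha_t+\sum_{T<t\le\tau}\alpha_t~.
\end{equation}

\paragraph{The contradiction.}
Suppose that $\Sigma(u)=\sum_{t>u}r_t^{1/(q+1)}$ is finite, and let $t_0\le T_0<T$. Take $\eta$ so small that $\kappa\le1/8$ and $\kappa^2\le r_t$ for $T_0<t\le T$. Let $\tau$ be the first $t>T$ with $r_t\le\kappa^2$.

Since $n=1$, we have $\alpha_t\le1$. Also $\min\{1,\varphi(X)\}\le2X^{1/(q+1)}$. So the two lemmas give
\[
\alpha_t\le CN(r_t+\kappa^2)^{1/(q+1)}\quad\text{for }t>T_0,\qquad\text{and}\qquad\bar A_\tau\ge\tfrac12-CN\kappa~.
\]
Substituting in \eqref{eq:app},
\[
\frac25\le\frac{T_0}N+C\,\Sigma(T_0)+CN\,\Sigma(T)+CN\kappa^{2/(q+1)}~.
\]
Choose $T_0$, then $N$, then $T$ large, and finally $\eta$ small. The right side becomes less than $2/5$, a contradiction. \qed

\end{document}
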